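# A SHORT PROOF OF COMPLEXITY SEPARATION UNDER STRUCTURED HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated method can save communication by rarely refreshing the part of the gradient that the server approximates well. The main theorem of *Complexity-Separated Schemes for Addressing Structured Heterogeneity in Federated Learning* gives the non-convex convergence rate of such a method, HASCA. We prove this theorem from scratch by comparing two lengths: the current step, and the path travelled since the last refresh. The argument uses the mean value theorem, the triangle inequality and the Cauchy–Schwarz inequality. It needs no potential function and has no auxiliary parameter to tune. It covers all the original step sizes and lowers the constant in the rate from 36 to 11.

## 1 INTRODUCTION

In federated learning, a server trains a model on data that stays with its clients, and communication is often the dominant cost. If the server's own loss $h_1$ resembles the global loss $h$, it can treat $h_1$ exactly and ask the clients only for gradients of $h-h_1$. How often it must ask depends on the curvature of this difference. The paper named in the abstract, cited below as [CSS], observes that the curvature may be uneven in two ways.

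**Uneven similarity across data modes.** The objective and the server's loss each split into a part for frequent data and a part for rare data:

$$\min_{x\in\mathbb R^d}\big[h(x)=f(x)+g(x)\big],\qquad h_1=f_1+g_1. \tag{1}$$

The Hessian of $f-f_1$ is bounded by $\delta_f$, and that of $g-g_1$ by a possibly much larger $\delta_g$. HASCA queries $\nabla g$ at every iteration and refreshes $\nabla f$ with probability $p$. Theorem 1 of [CSS], its main theorem, states that

$$\mathcal O\left(\frac{\delta_f+\delta_g}{\varepsilon^2}+\frac{\delta_f}{p\varepsilon^2}\right)$$

iterations suffice for accuracy $\varepsilon$. Neither convexity nor a Lipschitz gradient is assumed for $h$ or $h_1$.

**Uneven similarity across parameters.** The variable splits into two blocks,

$$\min_{(x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}}h(x,y), \tag{2}$$

and the partial gradient in $x$ is the one refreshed at random.

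In both cases the difficulty is that a stale gradient is biased, and its error can be much larger than the current step. We show that over the whole run, in mean square, the error is at most one third of the gradient the method actually uses. The usual argument for a proximal step then goes through.

## 2 NOTATION

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Delta=h(x^0)-\min h$.

• **Accuracy.** As in [CSS], a run of length $T$ gives an $\varepsilon$-solution if $\mathbb E\|\frac1T\sum_{t=1}^T\nabla h(x^t)\|^2\le\varepsilon^2$. We bound the larger quantity $\frac1T\sum_{t=1}^T\mathbb E\|\nabla h(x^t)\|^2$, which equals $\mathbb E\|\nabla h(\hat x)\|^2$ for a uniformly chosen iterate $\hat x$.

• **Cost.** Oracle calls and transmitted coordinates are counted in expectation. The symbol $\mathcal O$ omits the factor $\Delta$ and the cost of the first iteration.

• **Norm of a run.** For real random variables $u_0,\dots,u_{T-1}$, put

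$$\|u\|_T=\Big(\sum_{t=0}^{T-1}\mathbb E\,u_t^2\Big)^{1/2}.$$

This is an $L^2$ norm, so it obeys the triangle and Cauchy–Schwarz inequalities.

## 3 OUR CONTRIBUTION

The algorithms and the orders of their complexities are due to [CSS]. Our contribution is the argument.

• **A short proof of the main theorem.** Appendices A and B contain the whole proof. A scalar identity for path lengths controls the staleness. A single error bound, valid along the entire step, then gives both descent and stationarity.

• **Full strength.** We keep the algorithm and the assumptions, allow a larger range of step sizes, and obtain a smaller constant.

• **One argument for the variants.** The block-coordinate result and the result for inexact subproblems, each proved separately in [CSS], follow by changing one displayed formula.

To show that the rate is tight, we also include a self-contained proof of the lower bound. It adapts a known construction and plays no role in the main proof.

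## 4 RELATED WORKS

### 4.1 COMPLEXITY SEPARATION AND HESSIAN SIMILARITY

Lan (2016) introduced gradient sliding to query the two terms of a convex sum at different frequencies. Shamir et al. (2014) used Hessian similarity to reduce communication. Kovalev et al. (2022) combined the two ideas and reached $\tilde{\mathcal O}(\sqrt{\delta/\mu})$ rounds for $\mu$-strongly convex objectives with similarity constant $\delta$. Bylinkin et al. (2026) separated $\delta_f$ from $\delta_g$ in that setting, and [CSS] treated the non-convex case.

### 4.2 PROOFS FOR STALE GRADIENTS

**Random refreshes.** A reference point refreshed by a coin toss appears in loopless SVRG (Kovalev et al., 2019) and in PAGE (Li et al., 2021). Both are analysed with a potential function. The only proof of the main theorem that we know, in Appendices B and C of [CSS], follows this pattern. It has five ingredients:

1. an integral descent inequality;
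2. Young's inequality with parameter $2\theta$, to isolate the squared error;
3. a recursion for that error, from Young's inequality with parameter $p/2$;
4. a potential that gives the error the weight $4\theta/p$;
5. a three-term splitting of a square, to bound the step from below.

Our proof uses none of the five.

Li (2021) and Lodhi (2026) give short potential-based proofs for PAGE. They rely on an explicit gradient step, a smooth objective and centred error increments, none of which is available here. Li et al. (2019) avoid a potential for loopless SARAH by splitting according to the time of the last refresh.

The closest general result is Theorem 3.1 of Jiang et al. (2025). For the same proximal step, it bounds the summed squared gradients and steps by the initial gap and the summed squared errors. This offers a second route to the main theorem without a potential. That route requires the proof of their theorem and, in addition, an error estimate such as ingredient 3.

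**Delays and sequence norms.** Bounding a delayed gradient's error by the intervening step lengths is classical in asynchronous optimization (Bertsekas and Tsitsiklis, 1989). Zhou et al. (2017) do so for non-convex proximal steps with bounded delays, and Sun et al. (2017) handle unbounded delays with a Lyapunov function. Taking norms of whole sequences and absorbing a contracting term is the small-gain idea of Zames (1966), used in optimization by Nedić et al. (2017). Pairing sufficient decrease with a gradient bound in terms of the step is also standard (Attouch et al., 2013). We borrow these three ideas. The simplification comes from applying the sequence norm to the path length itself, before any estimate is squared.

## 5 SETUP

All functions are twice differentiable. The assumptions are those of [CSS].

**Assumption 1.** *The function $h$ has a global minimizer.*

**Assumption 2.** *In problem (1), $\|\nabla^2(f-f_1)\|\le\delta_f$ and $\|\nabla^2(g-g_1)\|\le\delta_g$ everywhere.*

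**Assumption 3.** *In problem (2), the blocks $\nabla^2_{xx}$, $\nabla^2_{yy}$, $\nabla^2_{xy}$ of the Hessian of $h-h_1$ have norms at most $\delta_x$, $\delta_y$, $\delta_{xy}$ everywhere.*

We use Assumption 2 only through the fact that $\nabla(f-f_1)$ is $\delta_f$-Lipschitz and $\nabla(g-g_1)$ is $\delta_g$-Lipschitz. When counting oracle calls, we take $0<\delta_f\le\delta_g$ and $0<\delta_x\le\delta_y$.

## 6 ALGORITHMS AND ANALYSIS

### 6.1 MODE-BASED STRUCTURED HETEROGENEITY

---

**Algorithm 1** HASCA [CSS]

Given $x^0$, $w^0=x^0$, $\theta>0$ and $p\in(0,1]$, repeat for $t=0,\dots,T-1$:

1. Set $e^t=\nabla(f-f_1)(w^t)+\nabla(g-g_1)(x^t)$.
2. Let $x^{t+1}$ minimize $A^t_\theta(x)=\langle e^t,x\rangle+\frac1{2\theta}\|x-x^t\|^2+h_1(x)$.
3. Toss an independent coin. With probability $p$ set $w^{t+1}=x^{t+1}$, and otherwise set $w^{t+1}=w^t$.

---

The choice $w^0=x^0$ makes $e^0$ exact, as the proof in [CSS] also requires. Appendix F treats an arbitrary $w^0$.

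Our step sizes satisfy $\theta(\delta_f+\delta_g)<1$. Since $h_1\ge\min h-(h-h_1)$, the function $A_\theta^t$ is then coercive and has a minimizer. Ties may be broken by any rule that depends only on the past; for a randomized rule, condition on its seed. Every quantity below is thus a function of finitely many coins, and all expectations are finite.

Let $\chi_t=0$ if iteration $t$ refreshes the reference point, and $\chi_t=1$ otherwise. Define

$$a_t=\|x^{t+1}-x^t\|,\qquad s_0=a_0,\qquad s_{t+1}=a_{t+1}+\chi_ts_t. \tag{3}$$

Thus $a_t$ is the length of the current step, and $s_t$ is the length of the polygonal path traced by the iterates from $w^t$ to $x^{t+1}$.

**Lemma 1.** *For every $T\ge1$, we have $\|s\|_T\le\frac2p\|a\|_T$.*

In other words, staleness multiplies $\delta_f$ by at most $2/p$. This dictates the step size.

**Theorem 1.** *Let Assumptions 1 and 2 be satisfied, and let*

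$$\theta\left(\delta_g+\frac{2\delta_f}{p}\right)\le\frac13. \tag{4}$$

*Then, for every $T\ge1$, Algorithm 1 satisfies*

$$\mathbb E\left\|\frac1T\sum_{t=1}^T\nabla h(x^t)\right\|^2\le\frac1T\sum_{t=1}^T\mathbb E\|\nabla h(x^t)\|^2\le\frac{11\Delta}{\theta T}. \tag{5}$$

This contains Theorem 1 of [CSS]. The step sizes allowed there are

$$\theta\le\theta_0=\min\left\{\frac1{8(\delta_f+\delta_g)},\ \frac p{8\sqrt2\,\delta_f}\right\},$$

and all of them satisfy (4), because $\frac18+\frac1{4\sqrt2}<\frac13$. For $\theta$ of the order of $\theta_0$, as is implicit in the iteration count of [CSS], an $\varepsilon$-solution is reached after

$$T=\left\lceil\frac{11\Delta}{\theta\varepsilon^2}\right\rceil=\mathcal O\left(\frac{\delta_f+\delta_g}{\varepsilon^2}+\frac{\delta_f}{p\varepsilon^2}\right)\ \text{iterations}.$$

**Corollary 1.** *With $p=\delta_f/(\delta_f+\delta_g)$ and $\theta=\theta_0$, an $\varepsilon$-solution costs $\mathcal O(\delta_f/\varepsilon^2)$ calls of $\nabla f$ and $\mathcal O(\delta_g/\varepsilon^2)$ calls of $\nabla g$.*

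#### 6.1.1 LOWER BOUNDS

We consider the linear-span algorithms of [CSS]. Accuracy is measured by $\mathbb E\|\nabla h(\hat x)\|^2$ at the output $\hat x$. This is the criterion used in the lower-bound proof of [CSS], and the middle term of (5) controls it.

**Definition 1.** *A span algorithm maintains a linear subspace, initially $\{0\}$, and outputs a point of it. It may enlarge the subspace by evaluating, at any of its points, $\nabla(f-f_1)$ (a call of $\nabla f$), $\nabla(g-g_1)$ (a call of $\nabla g$), $\nabla h_1$, or a proximal map of $h_1$. Its choices may be adaptive and random.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $0<\varepsilon^2\le c\,\delta_f\Delta$, there is a problem (1) satisfying Assumptions 1 and 2, with $h(0)-\min h\le\Delta$, on which every span algorithm with $\mathbb E\|\nabla h(\hat x)\|^2\le\varepsilon^2$ makes $\Omega(\delta_f\Delta/\varepsilon^2)$ calls of $\nabla f$ and $\Omega(\delta_g\Delta/\varepsilon^2)$ calls of $\nabla g$.*

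### 6.2 COORDINATE-BASED STRUCTURED HETEROGENEITY

---

**Algorithm 2** C-HASCA [CSS]

Run Algorithm 1 in the variable $z=(x,y)$, with Step 1 replaced by

$$e^t=\big(\nabla_x(h-h_1)(w^t),\ \nabla_y(h-h_1)(z^t)\big).$$

---

The proof of Theorem 1 needs only a Lipschitz constant for the stale part of $e^t$ and another for the fresh part. It therefore applies here too.

**Corollary 2.** *Let Assumptions 1 and 3 be satisfied, and let*

$$\theta\le\min\left\{\frac1{8(\delta_x+\delta_y+2\delta_{xy})},\ \frac p{16\sqrt2\max\{\delta_x,\delta_{xy}\}}\right\}.$$

*Then the iterates $z^t$ of Algorithm 2 satisfy (5). With the largest such $\theta$ and $p=(\delta_x+\delta_{xy})/(\delta_x+\delta_y+\delta_{xy})$, an $\varepsilon$-solution costs*

$$\mathcal O\left(\frac{d_x\delta_x+d_y\delta_y+(d_x+d_y)\delta_{xy}}{\varepsilon^2}\right)\ \text{coordinates per client}.$$

## REFERENCES

[CSS] *Complexity-Separated Schemes for Addressing Structured Heterogeneity in Federated Learning.* Manuscript.

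H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming* 137, 2013.

D. Bertsekas, J. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods.* Prentice Hall, 1989.

D. Bylinkin, S. Skorik, D. Bystrov, L. Berezin, A. Avetisyan, A. Beznosikov. Accelerated methods with complexity separation under data similarity for federated learning problems. arXiv:2601.08614, 2026.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 2020.

X. Jiang, A. Rodomanov, S. U. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327, 2025.

D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. arXiv:1901.08689, 2019.

D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. *NeurIPS*, 2022.

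G. Lan. Gradient sliding for composite optimization. *Mathematical Programming* 159, 2016.

B. Li, M. Ma, G. B. Giannakis. On the convergence of SARAH and beyond. arXiv:1906.02351, 2019.

Z. Li. A short note of PAGE: Optimal convergence rates for nonconvex optimization. arXiv:2106.09663, 2021.

Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

A. Lodhi. Variance reduction note 3: The convergence of PAGE. arXiv:2611.01523, 2026.

A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization* 27, 2017.

O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

T. Sun, R. Hannah, W. Yin. Asynchronous coordinate descent under more realistic assumptions. arXiv:1705.08494, 2017.

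G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control* 11, 1966.

Y. Zhou, Y. Yu, W. Dai, Y. Liang, E. P. Xing. Distributed proximal gradient algorithm for partially asynchronous computer clusters. arXiv:1704.03540, 2017.

# APPENDIX

## A PROOF OF LEMMA 1

*Proof.* The length $s_t$ is determined before the coin $\chi_t$ is tossed, so (3) gives

$$\mathbb E(s_{t+1}-a_{t+1})^2=(1-p)\,\mathbb E s_t^2.$$

Summing over $t\le T-2$ and using $s_0=a_0$, we get $\|s-a\|_T\le\sqrt{1-p}\,\|s\|_T\le(1-\frac p2)\|s\|_T$. Hence

$$\|a\|_T\ge\|s\|_T-\|s-a\|_T\ge\tfrac p2\|s\|_T.\qquad\square$$

## B PROOF OF THEOREM 1

*Proof.* Let $m_t(x)=h_1(x)+\langle e^t,x\rangle$ be the server's model of $h$. The relations $A^t_\theta(x^{t+1})\le A^t_\theta(x^t)$ and $\nabla A^t_\theta(x^{t+1})=0$ give

$$m_t(x^t)-m_t(x^{t+1})\ge\frac{a_t^2}{2\theta},\qquad\|\nabla m_t(x^{t+1})\|=\frac{a_t}\theta. \tag{6}$$

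Every point $z$ of the segment $[x^t,x^{t+1}]$ lies within $s_t$ of $w^t$ and within $a_t$ of $x^t$. By Assumption 2 and the definition of $e^t$,

$$\|\nabla(h-m_t)(z)\|=\|\nabla(f-f_1)(z)+\nabla(g-g_1)(z)-e^t\|\le\delta_fs_t+\delta_ga_t=:b_t. \tag{7}$$

By the mean value theorem, $h-m_t$ changes by at most $a_tb_t$ along the segment. So (6) and (7) yield

$$h(x^t)-h(x^{t+1})\ge\frac{a_t^2}{2\theta}-a_tb_t,\qquad\|\nabla h(x^{t+1})\|\le\frac{a_t}\theta+b_t. \tag{8}$$

Lemma 1 and (4) give $\|b\|_T\le(2\delta_f/p+\delta_g)\|a\|_T\le\|a\|_T/(3\theta)$. Sum the first inequality of (8) over $t<T$, take expectations and apply Cauchy–Schwarz:

$$\Delta\ge\frac{\|a\|_T^2}{2\theta}-\|a\|_T\|b\|_T\ge\frac{\|a\|_T^2}{6\theta}. \tag{9}$$

The second inequality of (8) and the triangle inequality now give

$$\sum_{t=1}^T\mathbb E\|\nabla h(x^t)\|^2\le\left(\frac{\|a\|_T}\theta+\|b\|_T\right)^2\le\frac{16\|a\|_T^2}{9\theta^2}\le\frac{32\Delta}{3\theta}. \tag{10}$$

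Dividing by $T$ proves the right inequality of (5). The left one is the convexity of $\|\cdot\|^2$. $\square$

## C PROOF OF COROLLARY 1

*Proof.* Here $1/\theta=8\sqrt2(\delta_f+\delta_g)$, so some $T\le1+125(\delta_f+\delta_g)\Delta/\varepsilon^2$ suffices. The algorithm calls $\nabla g$ once per iteration, and $\delta_f+\delta_g\le2\delta_g$. It calls $\nabla f$ at the start and after each refresh, which on average is $1+p(T-1)\le1+125\,\delta_f\Delta/\varepsilon^2$ times. $\square$

## D PROOF OF THEOREM 2

We use a coercive variant of the chain of Carmon et al. (2020). Placing two chains on disjoint coordinates follows [CSS].

*Proof.* Fix a nondecreasing $C^2$ function $\Psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\Phi(\tau)=2\pi+4\arctan\tau\in(0,4\pi)$. For $u\in\mathbb R^n$, with the convention $u_0=1$, define

$$F_n(u)=\sum_{j=1}^n\Big(\tfrac12u_j^2-\Psi(u_{j-1})\Phi(u_j)\Big).$$

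Then

$$\partial_jF_n(u)=u_j-\Psi(u_{j-1})\Phi'(u_j)-\Psi'(u_j)\Phi(u_{j+1}),$$

where the last term is absent for $j=n$. The function $F_n$ has four properties.

1. It attains its minimum, and $F_n(0)-\min F_n\le4\pi n$. Indeed, $F_n(u)\ge\frac12\|u\|^2-4\pi n$ and $F_n(0)\le0$.
2. Its Hessian is tridiagonal with uniformly bounded entries, so $\|\nabla^2F_n\|\le\ell$ for an absolute constant $\ell$.
3. If $u$ is supported on the first $k$ coordinates, then $\nabla F_n(u)$ is supported on the first $k+1$, since $\Psi(0)=\Psi'(0)=0$.
4. If $u_n=0$, then $\|\nabla F_n(u)\|\ge1$. Indeed, for the first $j$ with $u_j<1$, we have $\partial_jF_n(u)\le u_j-4/(1+u_j^2)\le-1$.

Put $c=1/(32\pi\ell)$. For $\delta\in\{\delta_f,\delta_g\}$, let

$$n_\delta=\left\lfloor\frac{c\,\delta\Delta}{\varepsilon^2}\right\rfloor\ge1,\qquad H_\delta(u)=\frac{4\ell\varepsilon^2}\delta\,F_{n_\delta}\!\left(\frac{\delta u}{2\ell\varepsilon}\right).$$

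Then $\|\nabla^2H_\delta\|\le\delta$ and $H_\delta(0)-\min H_\delta\le\Delta/2$. Moreover, $\|\nabla H_\delta\|\ge2\varepsilon$ wherever the last coordinate vanishes.

Take $f(u,v)=H_{\delta_f}(u)$, $g(u,v)=H_{\delta_g}(v)$ and $f_1=g_1=0$. The assumptions hold, and the server's own oracles never enlarge the subspace. By property 3, after $k$ calls of $\nabla f$, the $u$-part of every available point is supported on the first $k$ coordinates.

Fewer than $n_{\delta_f}$ calls therefore force $\|\nabla h(\hat x)\|^2\ge4\varepsilon^2$. By Markov's inequality this event has probability at most $1/4$, so the expected number of calls is at least $\frac34n_{\delta_f}$. The same reasoning applies to $\nabla g$ and $v$. $\square$

## E PROOF OF COROLLARY 2

*Proof.* Put $\delta_f=\delta_x+\delta_{xy}$ and $\delta_g=\delta_y+\delta_{xy}$. By Assumption 3, these are Lipschitz constants of $\nabla_x(h-h_1)$ and $\nabla_y(h-h_1)$. Hence $\|\nabla(h-m_t)\|\le\delta_fs_t+\delta_ga_t$ on $[z^t,z^{t+1}]$, which replaces (7). The step size satisfies $\theta\delta_g\le\frac18$ and $2\theta\delta_f/p\le\frac1{4\sqrt2}$, so (4) holds. The rest of Appendix B gives (5).

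Let $S=\delta_x+\delta_y+\delta_{xy}$. The stated parameters give $1/\theta\le16\sqrt2\,S$, so $T=\mathcal O(S/\varepsilon^2)$. On average a client sends $d_yT+d_x(1+p(T-1))$ coordinates. The claim follows from $S\le2\delta_y+\delta_{xy}$ and $pS=\delta_x+\delta_{xy}$. $\square$

## F INEXACT INNER MINIMIZATION AND ARBITRARY INITIALIZATION

**Theorem 3.** *In the setting of Theorem 1, let Step 2 return any point with*

$$A^t_\theta(x^{t+1})\le A^t_\theta(x^t),\qquad\theta\|\nabla A^t_\theta(x^{t+1})\|\le\|x^{t+1}-x^t\|. \tag{11}$$

*Then (5) holds with $33$ in place of $11$.*

*Proof.* The equality in (6) becomes $\|\nabla m_t(x^{t+1})\|\le2a_t/\theta$, and (9) is unchanged. In (10), the factor $(4/3)^2$ becomes $(7/3)^2$, and $6\cdot(7/3)^2<33$. $\square$

This contains Theorem 8 of [CSS]. That theorem assumes that $h_1$ is convex and that $\gamma^2\le\frac3{14}R^2$, where

$$\gamma=\theta\|\nabla A^t_\theta(x^{t+1})\|,\qquad R=\|x^t-\bar x\|,\qquad\bar x=\arg\min A^t_\theta.$$

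In that case $A^t_\theta$ is $1/\theta$-strongly convex, so $\|x^{t+1}-\bar x\|\le\gamma\le R/2$ and hence $a_t\ge R-\gamma\ge\gamma$. Strong convexity also gives

$$A^t_\theta(x^{t+1})-A^t_\theta(\bar x)\le\frac{\gamma^2}{2\theta}\le\frac{R^2}{2\theta}\le A^t_\theta(x^t)-A^t_\theta(\bar x).$$

Both parts of (11) follow.

**Theorem 4.** *In the setting of Theorem 1, let $w^0$ be arbitrary and put $\rho=\|w^0-x^0\|$. Then (5) holds with $22\Delta+27\delta_f\rho^2$ in place of $11\Delta$.*

*Proof.* Keep the definitions (3). Until the first refresh, the distance to $w^t$ may exceed $s_t$ by at most $\rho$. We therefore add $\delta_f\rho\,\chi_0\cdots\chi_{t-1}$ to $b_t$ in (7). The added sequence has norm at most $\beta=\delta_f\rho/\sqrt p$, so $\|b\|_T\le\|a\|_T/(3\theta)+\beta$.

Inequality (9) becomes $\|a\|_T^2\le6\theta\Delta+6\theta\beta\|a\|_T$, whence $\|a\|_T\le\sqrt{6\theta\Delta}+6\theta\beta$. The sum in (10) is then at most

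$$\left(\sqrt{\frac{32\Delta}{3\theta}}+9\beta\right)^2\le\frac{22\Delta}\theta+162\beta^2.$$

Finally, (4) gives $\beta^2\le\delta_f\rho^2/(6\theta)$. $\square$
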